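# Minimax Estimation of All Linear Projections of a High-Dimensional Time Series with a Sparse Spectral Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse spectral precision matrix describes undirected dependence, and its estimators converge at nonparametric rates. Forecasts, impulse responses and Granger causality are directed quantities, and their coefficient matrices can be dense even when the spectral precision matrix is sparse. We show that this sparsity nevertheless allows them to be estimated at the parametric rate. We construct one estimator of the coefficient matrices and error covariances of every linear projection of the process. Its spectral-norm error is controlled simultaneously over all conditioning sets, lags and horizons. For a $p$-dimensional process with graph degree $d$ and cumulative physical dependence of order $m^{-\beta}$, the minimax rate is $d\sqrt{\log p/n}+n^{-\beta}$, under explicit growth conditions on $p$ and $d$. The parametric rate is therefore attainable exactly when $\beta\ge1/2$. The process may be nonlinear and non-Gaussian, and no irrepresentability condition is imposed. We also give processes of bounded degree on which our estimator has error $O(\sqrt{\log n/n})$, while every estimator with at most $n$ nonzero coefficients per equation converges at an arbitrarily slow polynomial rate at best.

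## 1 Introduction

Much of multivariate time series analysis concerns linear projections. Projecting the future on the past gives the autoregressive and Wold representations. Comparing projections on the pasts of two subsystems gives Granger causality (Geweke, 1984). Other conditioning sets give interpolation and forecasting from incomplete data. In fixed dimension, predictors can be estimated by factorizing a spectral estimate (Wilson, 1972; Bhansali, 1974; Dhamala, Rangarajan and Ding, 2008). In high dimensions, the usual approach assumes that the regression coefficients are sparse or approximately sparse; see Basu and Michailidis (2015), Han, Lu and Liu (2015), Chen, Xu and Wu (2016), and Krampe, Paparoditis and Trenkler (2023). Such an assumption is tied to one regression and can be lost when the horizon or the conditioning set changes.

A separate literature imposes sparsity on the spectral precision matrix, whose support is the graph of Dahlhaus (2000). Its estimation was studied by Fiecas et al. (2019) and Deb, Kuceyeski and Basu (2024), and inference by Krampe and Paparoditis (2022) and Deb, Kim and Basu (2026). Songsiri and Vandenberghe (2010) fitted finite-order autoregressions with a sparse inverse spectrum, and Tugnait (2026) estimated the graph through time-delay embedding. Our starting point is Wang, Shen and Zhou (2026). Under polynomially decaying physical dependence and an irrepresentability condition, they bounded the spectral-norm error of a graphical lasso uniformly over the frequency continuum.

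Their application produces undirected bank networks, which they distinguish from measures of directional connectedness. However, a bound that is uniform in frequency controls the inverse covariance operator of the entire process, and hence all directed quantities as well. The rate obtained in this way is $n^{-\beta/(2\beta+1)}$ for $\beta<2$ and never better than $n^{-2/5}$. This raises the question of how accurately the undirected sparsity assumption actually determines the dynamics.

We answer this question in three parts. First, we construct an estimator that is accurate for every linear projection at once, in spectral norm. For $\beta\ge1/2$ its rate is $d\sqrt{\log(np)/n}$, although the model is nonparametric and the projection coefficients may be dense. Second, we prove matching lower bounds in $n$, $p$, $d$ and $\beta$, which show that the rate changes to $n^{-\beta}$ below $\beta=1/2$. Third, we exhibit processes for which no sparse autoregressive fit comes close to this accuracy. To our knowledge, parametric rates for dense Wold or autoregressive coefficients have not previously been obtained from spectral sparsity.

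Several ingredients are adapted from earlier work. The first stage of the estimator modifies CLIME (Cai, Liu and Luo, 2011) to act on the inverse autocovariances of Cleveland (1972). The commutator arguments originate in the theory of matrices with off-diagonal decay (Jaffard, 1990; Sjöstrand, 1995); see Krampe and Subba Rao (2024) for decay results on inverse covariance operators of time series. One lower bound follows the scheme of Cai and Zhou (2012) and Cai, Liu and Zhou (2016). The new step is a dimension-free perturbation bound that converts small errors at each individual lag into small errors for all projections.

Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. All proofs appear in the Supplementary Material that follows.

Write $\mathcal V=\{1,\dots,p\}$ and $\mathcal H=\ell^2(\mathcal V\times\mathbb Z)$. A vector $x\in\mathcal H$ has entries $x_{j,t}$ and time slices $x_t\in\mathbb R^p$, and $\|x\|_1=\sum_{j,t}|x_{j,t}|$. The norm of $\mathcal H$ and its operator norm are both denoted by $\|\cdot\|$. The unit vector at $(i,0)$ is $e_i$. An operator $Y$ on $\mathcal H$ has $p\times p$ blocks $Y(s,t)$, written $Y(s-t)$ when $Y$ is block Toeplitz, and $[Y,Z]=YZ-ZY$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ are the spectral and elementwise maximum norms. For random variables, $\|\cdot\|_q$ is the $L^q$ norm.

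## 2 Methodology

### 2.1 Inverse Autocovariances and Linear Projections

Let $\{X_t\}$ be a centered stationary process in $\mathbb R^p$ with autocovariances $\Gamma(k)=\mathbb E X_{t+k}X_t^\top$, spectral density $f$, and spectral precision matrix $\Theta=f^{-1}$. Suppose that, for some $\Lambda\ge2$,
$$
\Lambda^{-1}I_p\preceq 2\pi f(\omega)\preceq\Lambda I_p,\qquad \omega\in[-\pi,\pi].\tag{2.1}
$$
The block Toeplitz operator $\Gamma$ and its inverse $\Omega$ then have spectra in $[\Lambda^{-1},\Lambda]$. The blocks of $\Omega$ are the inverse autocovariances
$$
\Omega(k)=(2\pi)^{-2}\int_{-\pi}^{\pi}\Theta(\omega)e^{\mathrm ik\omega}\,d\omega .
$$

Let $S\subseteq\mathcal V\times\mathbb Z$ be any set of conditioning variables, and let $P$ be the coordinate projection onto its complement. Define
$$
R^S=(P\Omega P)^{-1},\qquad B^S=I-R^S\Omega,\tag{2.2}
$$
where the inverse is taken on the range of $P$ and extended by zero.

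**Lemma 2.1.** *The best linear predictor of $X_t$ from $\{X_{s,j}:(j,s)\in S\}$ is $\sum_sB^S(t,s)X_s$. The covariance between the prediction errors at times $t$ and $s$ is $R^S(t,s)$.*

For example, take $S=\mathcal V\times\{t\le0\}$. Then
$$
\Phi_k=B^S(1,1-k),\qquad \Psi_h=B^S(h,0),\qquad \Sigma_h=R^S(h,h)\tag{2.3}
$$
are the VAR($\infty$) coefficients, the Wold coefficients (impulse responses), and the $h$-step forecast error covariances.

### 2.2 Estimation in the Lag Domain

Given $X_1,\dots,X_n$ with $n\ge10$, put $\ell=\lfloor n/10\rfloor$ and
$$
\hat\Gamma(k)=\frac1{n-k}\sum_{t=k+1}^nX_tX_{t-k}^\top,\qquad \hat\Gamma(-k)=\hat\Gamma(k)^\top,\qquad 0\le k\le n/2 .
$$
The procedure uses a degree bound $d\le p$, an $\ell_1$ bound $M\ge1$, and a noise level $\tau>0$. For $b\in\mathcal H$ supported on the times $|k|\le3\ell$, define the convex criterion
$$
F_i(b)=\max_{j}\sum_{|k|\le2\ell}\Bigl(\bigl|(\hat\Gamma b-e_i)_{j,k}\bigr|-M\tau\Bigr)_+
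+\Bigl(\sum_j\sum_{|k|>\ell}|b_{j,k}|\Bigr)^2 .\tag{2.4}
$$
Only sample autocovariances at lags up to $5\ell$ enter (2.4). The criterion treats two errors differently. Sampling error is small at every lag, whereas truncation error is small after summation over lags.

**Algorithm 1.**

1. For each $i$, let $\hat b^{(i)}$ minimize $F_i$ subject to $\|b\|_1\le M$.
2. Put $\sigma=2M^2\tau$ and
$$W_{ji}(k)=\operatorname{sign}(\hat b^{(i)}_{j,k})\,(|\hat b^{(i)}_{j,k}|-\sigma)_+\,\mathbf 1\{|k|\le\ell\}.$$
3. Let $J_i$ consist of the $d$ indices $j$ with the largest values of $\sum_k|W_{ji}(k)|$. If $j\in J_i$ and $i\in J_j$, set $\tilde\Omega_{ji}(k)=\{W_{ji}(k)+W_{ij}(-k)\}/2$. Otherwise set $\tilde\Omega_{ji}\equiv0$.
4. Set $\hat\Omega=\tilde\Omega$ if the spectrum of $\tilde\Omega$ lies in $[(2\Lambda)^{-1},2\Lambda]$, and $\hat\Omega=I$ otherwise.
5. For any $S$, define $\hat R^S$ and $\hat B^S$ by (2.2) with $\hat\Omega$ in place of $\Omega$.

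Ties are resolved by a fixed rule. Step 1 consists of $p$ convex quadratic programs with $O(np)$ variables each. Any block in Step 5 can be computed from a geometrically convergent Neumann series. No bandwidth or autoregressive order has to be selected.

## 3 Theoretical Results

Let $X_t=G(\dots,\varepsilon_{t-1},\varepsilon_t)$ with i.i.d. innovations. Following Wu (2005), let $\delta_{t,q,j}$ be the $L^q$ norm of the change in $X_{t,j}$ when $\varepsilon_0$ is replaced by an independent copy. Our first two assumptions are those of Wang, Shen and Zhou (2026).

**Assumption 3.1.** There are constants $\mathcal K>0$, $\vartheta\ge0$ and $\beta>0$ such that
$$\sum_{t\ge m}\delta_{t,q,j}\le\mathcal Kq^\vartheta(m+1)^{-\beta}\qquad\text{for all }m\ge0,\ q\ge2,\ j\in\mathcal V.$$

**Assumption 3.2.** The eigenvalue bounds (2.1) hold.

**Assumption 3.3.** Each set $\mathcal N_i=\{j:\Theta_{ij}\not\equiv0\}$, which includes $i$, has at most $d$ elements.

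Assumption 3.3 bounds the degree of the Dahlhaus graph. In general this is stronger than bounding the row supports separately at each frequency. The two conditions coincide when $\Theta$ is analytic, as for stable and invertible VARMA processes.

**Proposition 3.1.** *Under Assumption 3.1, there are constants $c_0,C_1>0$, depending only on $(\mathcal K,\vartheta,\beta)$, with the following property. If $\log(np)\le n^{c_0}$, then with probability at least $1-(np)^{-1}$,*
$$
\max_{|k|\le n/2}\|\hat\Gamma(k)-\Gamma(k)\|_{\max}\le C_1\sqrt{\log(np)/n}.
$$

**Proposition 3.2.** *Under Assumptions 3.1–3.3, the bound*
$$
\max_i\sum_j\sum_{|k|\ge m}|\Omega_{ij}(k)|\le M(m+1)^{-\beta},\qquad m\ge0,\tag{3.1}
$$
*holds with $M=C_2d^{\kappa}$, where $C_2$ and $\kappa$ depend only on $(\mathcal K,\vartheta,\beta,\Lambda)$.*

Let $\mathcal P$ be the class of processes satisfying Assumptions 3.1–3.3 and (3.1). When $d$ is bounded, Proposition 3.2 shows that (3.1) holds automatically with a constant $M$. The next example shows that the autoregressive coefficients of a process in $\mathcal P$ can be far from sparse.

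**Example 3.1.** Identify $\mathcal V$ with a complete binary tree, and let $(Tx)_v$ be the sum of $x$ over the children of $v$, so that $\|T\|_2=\sqrt2$. Fix $\nu\in(0,1)$, and put $\varrho=2^{-(1+\nu)/2}$ and $a=(1-\sqrt2\varrho)/2$. Consider
$$
(I_p-\varrho T)X_t=aX_{t-1}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,I_p).
$$
Here $\Phi_1=a(I_p-\varrho T)^{-1}$ has norm at most $1/2$. Hence Assumption 3.1 holds for every $\beta$, with $\vartheta=1/2$ and $\mathcal K$ independent of $p$.

We have $\Theta(\omega)=2\pi D(\omega)^*D(\omega)$, where $D(\omega)=(1-ae^{-\mathrm i\omega})I_p-\varrho T$ has singular values in $[a,2]$. A vertex is linked only to its parent, its sibling and its children. Thus Assumptions 3.2 and 3.3 hold with $d=5$.

The root row of $\Phi_1$ has the entry $a\varrho^r$ at each of the $2^r$ vertices of depth $r$. Its $\ell_1$ norm is therefore of order $p^{(1-\nu)/2}$. Suppose that $p\ge8n$, and choose $r$ with $2n\le2^r<4n$. A matrix $\check\Phi$ with at most $n$ nonzero entries per row misses at least half of the entries at depth $r$, so
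$$
\|\check\Phi-\Phi_1\|_2^2\ge 2^{r-1}a^2\varrho^{2r}\ge\tfrac12a^2(4n)^{-\nu}.\tag{3.2}
$$
This covers the equationwise lasso with any tuning parameter, which has a solution with at most $n$ nonzero coefficients. The exponent $\nu$ can be arbitrarily small.

We measure accuracy by
$$
\mathcal L=\sup_S\sup_{s,t\in\mathbb Z}\Bigl\{\|\hat B^S(s,t)-B^S(s,t)\|_2+\|\hat R^S(s,t)-R^S(s,t)\|_2\Bigr\},
$$
$$
\mathcal E=\sup_S\sup_{t\in\mathbb Z}\bigl\|\{(\hat B^S-B^S)\Gamma(\hat B^S-B^S)^*\}(t,t)\bigr\|_2 ,
$$
where $S$ ranges over all subsets of $\mathcal V\times\mathbb Z$. The quantity $\mathcal E$ is the largest excess mean squared error of a fitted predictor of $u^\top X_t$ with $\|u\|_2=1$, evaluated on an independent copy of the process. Put
$$
\lambda_n=d\sqrt{\frac{\log(np)}n},\qquad
\Delta_n=\lambda_n^{\,1\wedge\frac{3\beta}{\beta+1}}+dn^{-2\beta}+n^{-\beta}.
$$

**Theorem 3.1.** *Let the process belong to $\mathcal P$, and suppose that $\log(np)\le n^{c_0}$. Run Algorithm 1 with $\tau=C_\tau\sqrt{\log(np)/n}$, where $C_\tau\ge C_1$. Then, with probability at least $1-(np)^{-1}$,*
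$$
\mathcal L\le C\Delta_n .\tag{3.3}
$$
*If $\beta\ge1/2$, then on the same event*
$$
\mathcal L\le C\lambda_n,\qquad \mathcal E\le C\lambda_n^{(2\beta+1)/(\beta+1)}.\tag{3.4}
$$
*The same bounds hold for $(\mathbb E\mathcal L^2)^{1/2}$ and $\mathbb E\mathcal E$. The constant $C$ depends only on $(\mathcal K,\vartheta,\beta,\Lambda,C_\tau,M)$ and is at most polynomial in $M$.*

**Remark 3.1.** The conditioning set may be chosen after seeing the data, since the event in Theorem 3.1 does not depend on $S$. At $\beta=1/2$, the rate $n^{-1/4}$ implied by the uniform bound of Wang, Shen and Zhou (2026) is replaced by $n^{-1/2}$, up to logarithms. In Example 3.1 with $8n\le p\le n^2$, the theorem gives $\|\hat\Phi_1-\Phi_1\|_2^2\le C\log n/n$, in contrast to (3.2).

For disjoint sets $I,J,K\subseteq\mathcal V$ with $I\ne\emptyset$, put $S_0=(I\cup K)\times\{t\le0\}$ and $S_1=(I\cup J\cup K)\times\{t\le0\}$. The measure of Granger causality from $J$ to $I$ given $K$ at horizon $h\ge1$ is
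$$
\mathcal G_h(J\to I\mid K)=\log\det R^{S_0}(h,h)_{II}-\log\det R^{S_1}(h,h)_{II}.
$$
Hats denote the corresponding plug-in estimators.

**Corollary 3.1.** *On the event in Theorem 3.1, simultaneously for all $h\ge1$ and all such $I,J,K$,*
$$
\|\hat\Phi_h-\Phi_h\|_2+\|\hat\Psi_h-\Psi_h\|_2+\|\hat\Sigma_h-\Sigma_h\|_2+\frac{|\hat{\mathcal G}_h-\mathcal G_h|(J\to I\mid K)}{|I|}\le C\Delta_n .
$$

We now turn to optimality. The infima below range over all estimators based on $X_1,\dots,X_n$.

**Theorem 3.2.** *Let $\vartheta\ge1/2$, $\mathcal K\ge3$, $\Lambda\ge2$, $M\ge2$ and $d\ge2$. Suppose that $p\ge n\vee d^3$ and $d^2\log^2p\le n$. There are $c>0$ and $n_0$, depending only on $\beta$, such that for $n\ge n_0$,*
$$
\inf\sup_{\mathcal P}\mathbb E\sup_{k\ge1}\|\hat\Phi_k-\Phi_k\|_2^2\ge c\Bigl(\frac{d^2\log p}n+n^{-2\beta}\Bigr),
\qquad
\inf\sup_{\mathcal P}\mathbb E\mathcal E\ge c\,n^{-\frac{2\beta+1}{2\beta+2}} .
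$$
*Both bounds already hold over the Gaussian processes in $\mathcal P$.*

**Corollary 3.2.** *Fix $(\mathcal K,\vartheta,\beta,\Lambda,M)$, and assume the conditions of Theorems 3.1 and 3.2. If $\beta<1/2$, assume also that $d\le n^\beta$ and $d^2\log p\le n^{(1-2\beta)/3}$. Then*
$$
\inf\sup_{\mathcal P}\,(\mathbb E\mathcal L^2)^{1/2}\asymp d\sqrt{\frac{\log p}n}+n^{-\beta},
$$
*and Algorithm 1 attains this rate.*

**Remark 3.2.** The proof shows that the first term is unavoidable for the single matrix $\Phi_1$. For $\beta\ge1/2$, estimating every projection therefore costs only a constant factor more than estimating that one matrix. For bounded $d$ and polynomially growing $p$, the bound on $\mathcal E$ in (3.4) is optimal up to a logarithmic factor.

## 4 Conclusion

Sparsity of the Dahlhaus graph suffices to estimate the whole linear prediction structure of a high-dimensional time series, even when its coefficient matrices are dense. The minimax rate over all conditioning sets and horizons is parametric for $\beta\ge1/2$ and equals $n^{-\beta}$ for smaller $\beta$.

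Some questions are left open. The lower bound $n^{-\beta}$ uses a lag of order $n$, so faster rates may be possible at a fixed lag when $\beta<1/2$. We have not treated supports that vary with frequency and have a dense union. The tuning constants depend on bounds for the model, and data-driven calibration, numerical evaluation and confidence intervals require further work.

## Supplementary Material

Constants denoted by $C$ may change from line to line and never depend on $n$, $p$, $d$ or $S$. In Section S4 they may depend polynomially on $M$.

### S1 Proof of Lemma 2.1

By (2.1), the map $a\mapsto a\cdot X=\sum a_{j,t}X_{t,j}$ is an isomorphism from $\mathcal H$ onto the closed span of the process. It satisfies $\operatorname{Cov}(a\cdot X,a'\cdot X)=\langle a,\Gamma a'\rangle$.

Omit the superscript $S$, and write $a=B^*a+\Omega Ra$. Since $P\Omega R=P$, the vector $B^*a$ is supported on $S$. Since $\Gamma\Omega Ra=Ra$ vanishes on $S$, the variable $(\Omega Ra)\cdot X$ is uncorrelated with the conditioning variables. Hence $(B^*a)\cdot X$ is the projection of $a\cdot X$. The error covariance is $\langle\Omega Ra,\Gamma\Omega Ra'\rangle=\langle a,Ra'\rangle$. ∎

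### S2 Proof of Proposition 3.1

For a centered scalar causal process $U$, let $D_q(U)=\sum_{s\ge0}\delta_{s,q}(U)$. Let $\Pi_t$ be the martingale difference projection at time $t$ for the innovation filtration. Then $U_t=\sum_{s\ge0}\Pi_{t-s}U_t$ and $\|\Pi_{t-s}U_t\|_q\le\delta_{s,q}(U)$ (Wu, 2005). In particular, $\|U_0\|_q\le D_q(U)$.

Martingale differences satisfy $\|\sum\xi_t\|_q^2\le(q-1)\sum\|\xi_t\|_q^2$ for $q\ge2$ (Rio, 2009). Applying this for each fixed $s$ gives $\|\sum_{t\in\mathcal I}U_t\|_q\le\sqrt{q|\mathcal I|}\,D_q(U)$ for every finite interval $\mathcal I$. By Hölder's inequality, the centered product of $U_t$ and $U'_{t-k}$ has $D_q$ at most $2D_{2q}(U)D_{2q}(U')$, for every $k\ge0$. Thus
$$
\Bigl\|\sum_{t\in\mathcal I}(U_tU'_{t-k}-\mathbb EU_tU'_{t-k})\Bigr\|_q\le2\sqrt{q|\mathcal I|}\,D_{2q}(U)D_{2q}(U').\tag{S.1}
$$

Take $U=X_{\cdot,i}$, $U'=X_{\cdot,j}$, $\mathcal I=\{k+1,\dots,n\}$ and $q=3\log(np)$. Call the sum in (S.1) $Q$. We use an $m$-dependent approximation, as in Liu and Wu (2010), with $m=\lceil n^{1/4}\rceil$.

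Put $\bar U_t=\mathbb E(U_t\mid\varepsilon_{t-m+1},\dots,\varepsilon_t)$. Jensen's inequality gives $\delta_{s,2q}(\bar U)\le\delta_{s,2q}(U)$. Adding the earlier innovations to the conditioning one at a time gives $\|U_0-\bar U_0\|_{2q}\le\sum_{s\ge m}\delta_{s,2q}(U)$. Hence
$$
\delta_{s,2q}(U-\bar U)\le2\min\{\delta_{s,2q}(U),\,Cq^\vartheta m^{-\beta}\}.
$$
Splitting the sum over $s$ at $m^{\beta/(1+\beta)}$ yields $D_{2q}(U-\bar U)\le Cq^\vartheta m^{-\beta^2/(1+\beta)}$. Let $\bar Q$ be the centered sum formed from $\bar U$ and $\bar U'$. Two applications of (S.1) give
$$
\|Q-\bar Q\|_q\le C\sqrt{qn}\,q^{2\vartheta}m^{-\beta^2/(1+\beta)} .
$$

Divide $\mathcal I$ into consecutive blocks of length $m$, the last possibly shorter, and write $\bar Q=\sum_rZ_r$ accordingly. Each $Z_r$ depends only on the innovations in an interval of length less than $2m$ and in its translate by $-k$. It therefore shares innovations with at most 16 other blocks. Greedy coloring partitions the $Z_r$ into 17 families, each consisting of independent variables.

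For independent centered variables, the Rosenthal inequality of Pinelis (1994, Theorem 4.1) states that
$$
\Bigl\|\sum Z_r\Bigr\|_q\le C\Bigl\{\Bigl(q\sum\mathbb EZ_r^2\Bigr)^{1/2}+q\,\bigl\|\max_r|Z_r|\bigr\|_q\Bigr\}
$$
with a universal constant. By (S.1), $\sum\mathbb EZ_r^2\le Cn$ and $\|\max_r|Z_r|\|_q\le Cn^{1/q}\sqrt{qm}\,q^{2\vartheta}$. Since $n^{1/q}\le e$,
$$
\|Q\|_q\le C\sqrt{qn}\Bigl\{1+q^{1+2\vartheta}\sqrt{m/n}+q^{2\vartheta}m^{-\beta^2/(1+\beta)}\Bigr\}.
$$
The expression in braces is bounded if $c_0(1+2\vartheta)\le\min\{3/8,\beta^2/(4+4\beta)\}$. Markov's inequality gives $\mathbb P(|Q|>e\|Q\|_q)\le(np)^{-3}$. A union bound over $i$, $j$ and $0\le k\le n/2$ completes the proof. ∎

The orthogonality of the projections $\Pi_t$ also gives $|\Gamma_{ij}(k)|\le\sum_{s\ge0}\delta_{s+k,2,i}\,\delta_{s,2,j}$ for $k\ge0$. Consequently,
$$
\max_{i,j}\sum_{|k|\ge m}|\Gamma_{ij}(k)|\le C(m+1)^{-\beta}.\tag{S.2}
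$$

### S3 Proof of Proposition 3.2

Fix $i$, and put $\beta_*=\beta\wedge\frac12$. The vector $b=\Omega e_i$ is supported on $\mathcal N_i\times\mathbb Z$. It solves $Hb=e_i$, where $H$ is the compression of $\Gamma$ to that set. We have $H\succeq\Lambda^{-1}I$, and (S.2) gives $\sum_{|k|\ge m}\|H(k)\|_2\le D(m+1)^{-\beta}$ with $D=Cd^2$. For integers $m\ge1$, summing these tail bounds gives
$$
\eta_m:=\sum_k\|H(k)\|_2\Bigl(1\wedge\frac{|k|}m\Bigr)\le\frac Dm\sum_{r=1}^mr^{-\beta_*}\le2Dm^{-\beta_*}.\tag{S.3}
$$

Write $|a|=\sum_t\|a_t\|_2$. Wiener's lemma states that the reciprocal of a nonvanishing function with absolutely summable Fourier coefficients also has such coefficients. Applied to the determinant of the symbol of $H$, it shows that $|H^{-1}a|<\infty$ whenever $|a|<\infty$. We make this quantitative by the localization method of Sjöstrand (1995).

Let $w_s(t)=e^{-|t-s|/m}$ and $\mathcal M(a)=\sum_s\|w_sa\|$, so that $|a|\le\mathcal M(a)\le(2m+1)|a|$. Since
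$$|w_s(t)-w_s(t-k)|\le(1\wedge|k|/m)\{w_s(t)+w_s(t-k)\},$$
we have
$$
\|[w_s,H]a\|\le\sum_k\|H(k)\|_2(1\wedge|k|/m)\bigl(\|w_{s-k}a\|+\|w_sa\|\bigr).
$$
Summing $\|w_sa\|\le\Lambda\|Hw_sa\|$ over $s$ gives $\mathcal M(a)\le\Lambda\mathcal M(Ha)+2\Lambda\eta_m\mathcal M(a)$. With $m=\lceil(8\Lambda D)^{1/\beta_*}\rceil$, the last coefficient is at most $1/2$. Therefore $|H^{-1}a|\le D_1|a|$, where $D_1=2\Lambda(2m+1)$ is polynomially bounded in $d$.

Now let $g(m)=\sum_{|t|\ge m}\|b_t\|_2$, and let $m\ge4$ be any power of 4. Let $\varphi(t)$ equal 0 for $|t|\le m/2$ and 1 for $|t|\ge m$, with linear interpolation in between. Since $\varphi e_i=0$, we have $\varphi b=H^{-1}[H,\varphi]b$. Thus
$$
g(m)\le D_1\sum_{k,t}\|H(k)\|_2\,|\varphi(t+k)-\varphi(t)|\,\|b_t\|_2
\le DD_1^2(m/4)^{-\beta}+2D_1\eta_m\,g(m/4),
$$
because a term with $|t|<m/4$ vanishes unless $|k|\ge m/4$.

By (S.3), $2D_1\eta_m\le4^{-\beta}/2$ for $m\ge m_0$, where $m_0\ge4$ is polynomially bounded in $d$. The numbers $y_r=4^{r\beta}g(4^r)$ then satisfy $y_r\le4^\beta DD_1^2+y_{r-1}/2$ when $4^r\ge m_0$, and $y_r\le m_0^\beta D_1$ otherwise. Hence $\sup_ry_r$ is polynomially bounded in $d$. Finally, $\sum_j|b_{j,t}|\le\sqrt d\,\|b_t\|_2$ and $b_{j,t}=\Omega_{ij}(-t)$, which gives (3.1). ∎

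### S4 Proof of Theorem 3.1

Define the mixed norm
$$
\|x\|_*=\Bigl\{\sum_j\Bigl(\sum_t|x_{j,t}|\Bigr)^2\Bigr\}^{1/2}\le\sum_t\|x_t\|_2 .
$$
We use the following form of Schur's test. Suppose that $|Y_{ij}(s,t)|\le y_{ij}(s-t)$ and that the matrix $(\sum_ky_{ij}(k))_{i,j}$ has row and column sums at most $a$. Then $Y$ has operator norm at most $a$ for both $\|\cdot\|$ and $\|\cdot\|_*$.

The first lemma describes the error of $\tilde\Omega$.

**Lemma S.1.** *On the event in Proposition 3.1, $\tilde\Omega-\Omega=E'+E''$ for self-adjoint block Toeplitz operators satisfying*
$$
|E'_{ij}(k)|\le|\Omega_{ij}(k)|\wedge2\sigma,\qquad\|E''\|\le C(dn^{-2\beta}+n^{-\beta}).
$$

*Proof.* Fix $i$. Write $b=\Omega e_i$ and $\hat b=\hat b^{(i)}$, and let $b^\circ$ be the restriction of $b$ to $|k|\le3\ell$. By (3.1), $b^\circ$ is feasible. At times $|k|\le2\ell$,
$$\hat\Gamma b^\circ-e_i=(\hat\Gamma-\Gamma)b^\circ+\Gamma(b^\circ-b).$$
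The entries of the first term are at most $M\tau$ in absolute value. The second term involves only lags of $\Gamma$ exceeding $\ell$. By (S.2), each of its coordinates has absolute sum at most $C\ell^{-\beta}\|b^\circ-b\|_1\le Cn^{-2\beta}$ over these times. The squared term in $F_i(b^\circ)$ is also at most $Cn^{-2\beta}$. Hence $F_i(\hat b)\le Cn^{-2\beta}$.

Put $r=\Gamma\hat b-e_i$. We can write $r=u+v+w$, with $u$ and $v$ supported on $|k|\le2\ell$ and $w$ on $|k|>2\ell$, so that for every $j$,
$$
\max_k|u_{j,k}|\le2M\tau,\qquad\sum_k|v_{j,k}|\le Cn^{-2\beta},\qquad\sum_k|w_{j,k}|\le Cn^{-\beta}.
$$
The first two bounds follow from the first term of $F_i(\hat b)$ and the bound $M\tau$ on the entries of $(\hat\Gamma-\Gamma)\hat b$. For the third, split $\hat b$ at $|k|=\ell$. The inner part reaches the times $|k|>2\ell$ only through lags exceeding $\ell$. The outer part has $\ell_1$ norm at most $F_i(\hat b)^{1/2}$. In both cases (S.2) gives the claim.

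Now consider $\hat b-b=\Omega r$ at times $|k|\le\ell$. The entries of $\Omega u$ are at most $2M^2\tau=\sigma$ in absolute value. The vector $w$ reaches these times only through lags of $\Omega$ exceeding $\ell$. By (3.1), each coordinate of $\Omega(v+w)$ therefore has absolute sum at most $\eta=Cn^{-2\beta}$ over these times.

Soft thresholding is 1-Lipschitz. If $|z-\theta|\le\sigma$, thresholding $z$ at level $\sigma$ gives a value within $|\theta|\wedge2\sigma$ of $\theta$. Writing $\Omega^\circ(k)=\Omega(k)\mathbf 1\{|k|\le\ell\}$, we conclude that
$$
|W_{ji}(k)-\Omega^\circ_{ji}(k)|\le(|\Omega_{ji}(k)|\wedge2\sigma)+\zeta_{ji}(k),\qquad\zeta_{ji}\ge0,\quad\sum_k\zeta_{ji}(k)\le\eta .\tag{S.4}
$$

We next check that $\tilde\Omega$ satisfies (S.4) with $2\eta$ in place of $\eta$. For a retained pair this follows by averaging. For a discarded nonedge the error is zero. For a discarded edge, we may assume by symmetry that $j\in\mathcal N_i\setminus J_i$. Since $|\mathcal N_i|\le d=|J_i|$, some $j'\in J_i$ lies outside $\mathcal N_i$. Then
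$$\sum_k|W_{ji}(k)|\le\sum_k|W_{j'i}(k)|\le\eta,$$
so replacing $W_{ji}$ by zero adds at most $\eta$ to the sum in (S.4).

Define $E'$ by clipping each entry of $\tilde\Omega-\Omega^\circ$ at $\pm(|\Omega_{ji}(k)|\wedge2\sigma)$. In each row, the remainder involves at most $2d$ pairs, each with absolute sum at most $2\eta$. The row sums of $\Omega^\circ-\Omega$ are at most $M\ell^{-\beta}$. Schur's test gives $\|E''\|\le4d\eta+M\ell^{-\beta}$. ∎

The second lemma shows that the columns of $R^S$ and $B^S$ are localized in time, uniformly in $S$. They need not be localized across coordinates.

**Lemma S.2.** *Let $z$ be a unit vector supported at a single time $t$, and let $x=R^Sz$ or $x=B^Sz$. For every integer $N\ge1$, we can write $x=x'+x''$ with*
$$
\|x'\|_*\le Cg,\qquad\|x''\|\le CgN^{-1/2},\qquad g=N^{(1/2-\beta)_+}.
$$

*Proof.* For an integer $m\ge1$, let $\varphi_m$ be multiplication by $s\mapsto1\wedge(|s-t|/m)$. The entries of $[\varphi_m,\Omega]$ are dominated by $|\Omega_{ij}(k)|(1\wedge|k|/m)$. As in (S.3), Schur's test bounds this commutator by $2Mm^{-\beta_*}$ in both operator norms. Also $\varphi_mz=0$, so $\varphi_mYz=[\varphi_m,Y]z$ for every bounded operator $Y$.

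We record an elementary bound. Suppose that $\|y\|\le a$ and $\|\varphi_my\|\le am^{-\beta_*}$ for all $m$. The Cauchy–Schwarz inequality on the shells $2^j\le|s-t|<2^{j+1}$ gives
$$
\sum_{|s-t|<2^J}\|y_s\|_2\le a+\sqrt2\,a\sum_{j=0}^{J-1}2^{j(1/2-\beta_*)} .\tag{S.5}
$$

*Case $\beta<1/2$.* Since $\varphi_m$ commutes with $P$,
$$
[\varphi_m,R]=-R[\varphi_m,\Omega]R,\qquad[\varphi_m,B]=-[\varphi_m,R]\Omega-R[\varphi_m,\Omega].
$$
Thus $\|x\|\le C$ and $\|\varphi_mx\|\le Cm^{-\beta}$. Let $x'$ be the restriction of $x$ to $|s-t|<N$. Then (S.5) gives $\|x'\|_*\le CN^{1/2-\beta}$, while $\|x''\|\le\|\varphi_Nx\|\le CN^{-\beta}$.

*Case $\beta\ge1/2$.* We prove $\|x\|_*\le C$ and take $x''=0$. Put $A=P(I-\Omega/\Lambda)P$ and $\rho=1-\Lambda^{-2}\ge3/4$. Then $\|A\|\le\rho$ and $R=\Lambda^{-1}\sum_{r\ge0}A^rP$. It suffices to bound $\sum_r\|y^{(r)}\|_*$ for $y^{(r)}=A^rPz$ and for $y^{(r)}=A^rP\Omega z$.

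The commutator of $\varphi_m$ with either product is a sum of at most $r+1$ terms, each containing one factor $[\varphi_m,\Omega]$. In the mixed norm, $A$ and $\Omega$ have operator norms at most $2M$. We obtain $\|y^{(r)}\|\le C\rho^r$ and
$$
\|\varphi_my^{(r)}\|\le C(r+1)\rho^rm^{-1/2},\qquad
\|\varphi_my^{(r)}\|_*\le(r+1)(2M)^{r+1}m^{-1/2}.
$$
Choose $J=\lceil2(r+1)\log_2(2M/\rho)\rceil$. On $|s-t|<2^J$, use the first bound and (S.5). On the complement, use the second bound with $m=2^J$. This gives
$$
\|y^{(r)}\|_*\le C(J+1)(r+1)\rho^r+(r+1)\rho^{r+1}\le C(r+1)^2\rho^r,
$$
which is summable. ∎

*Proof of Theorem 3.1.* Step 4 of the algorithm ensures that $\mathcal L$ and $\mathcal E$ are always bounded by a constant. We may therefore assume that $\Delta_n\le1/C$ for a sufficiently large $C$. Work on the event in Proposition 3.1.

Put $a_0=2d\sigma=4M^2C_\tau\lambda_n\le1$ and $N=\lceil a_0^{-1/(\beta+1)}\rceil$. Splitting the lags at $N$ and using Lemma S.1 and (3.1),
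$$
a_1:=\max_i\sum_{j,k}|E'_{ij}(k)|\le2Na_0+MN^{-\beta}\le Ca_0N\le C\Delta_n^{1/3}.
$$
Hence $E=E'+E''$ satisfies $\|E\|\le(2\Lambda)^{-1}$, and $\hat\Omega=\tilde\Omega=\Omega+E$.

For all vectors $x$ and $y$,
$$
\|E'\|\le a_1,\qquad|\langle x,E'y\rangle|\le a_0\|x\|_*\|y\|_*,\qquad\|E'x\|^2\le a_0a_1\|x\|_*^2 .\tag{S.6}
$$
The first inequality is Schur's test. For the second, the entries of $E'$ are bounded by $2\sigma$ and supported on a graph whose adjacency matrix, including the diagonal, has norm at most $d$. For the third, the inequalities of Cauchy–Schwarz and Young give
$$
\|E'x\|^2\le d\sum_{i,j}\Bigl(\sum_kE'_{ij}(k)^2\Bigr)\Bigl(\sum_t|x_{j,t}|\Bigr)^2\le2d\sigma a_1\|x\|_*^2 .
$$

Fix $S$. The resolvent identity gives $\hat R-R=-\hat RER=-RE\hat R$, and therefore $\hat B-B=-\hat REB$. For $Y\in\{R,B\}$ it follows that
$$
\hat Y-Y=-REY+RE\hat REY .
$$
Let $z$ and $z'$ be unit vectors supported at times $s$ and $t$, and put $x=Rz$ and $y=Yz'$. Since $\|\hat R\|\le2\Lambda$,
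$$
|\langle z,(\hat Y-Y)z'\rangle|\le|\langle x,Ey\rangle|+2\Lambda\|Ex\|\,\|Ey\| .\tag{S.7}
$$
Decompose $x$ and $y$ by Lemma S.2, and apply (S.6) with $a_1\le Ca_0N$. This gives
$$
|\langle x,E'y\rangle|\le Cg^2\Bigl(a_0+\sqrt{a_0a_1/N}+a_1/N\Bigr)\le Ca_0g^2,
$$
$$
\|E'x\|^2+\|E'y\|^2\le Cg^2(a_0a_1+a_1^2/N)\le Ca_0^2Ng^2 .\tag{S.8}
$$
We have $a_0N\le2$ and $a_0g^2\le Ca_0^{1\wedge3\beta/(\beta+1)}$. Since $\|x\|,\|y\|\le C$ and $\|E''\|\le C$, the right side of (S.7) is at most $C(a_0g^2+\|E''\|)\le C\Delta_n$. No constant depends on $S$, $s$, $t$, $z$ or $z'$, so (3.3) follows.

Let $\beta\ge1/2$. Then $\Delta_n\le3\lambda_n$ and $g=1$. Moreover,
$$(\hat B-B)^*z=-B^*E\hat Rz=-B^*(I-E\hat R)Ex.$$
By (S.8),
$$
\mathcal E\le C\sup_{S,z}\|Ex\|^2\le C(a_0^2N+\lambda_n^2)\le C\lambda_n^{(2\beta+1)/(\beta+1)} .
$$
Finally, the exceptional event contributes at most $C/(np)$ to $\mathbb E\mathcal L^2$ and $\mathbb E\mathcal E$. This is absorbed in the stated bounds. ∎

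### S5 Proof of Theorem 3.2

Throughout, the $\varepsilon_t$ are i.i.d. $N(0,I_p)$, and any coordinate not otherwise specified is $X_{t,j}=\varepsilon_{t,j}$. We use the standard two-point bound. If two equally likely parameter values differ by $\delta$ and their laws have total variation distance at most $1/2$, every estimator has average squared error at least $\delta^2/16$.

*The term $d^2\log p/n$.* Choose disjoint $I,J\subset\mathcal V$ with $|I|=r=\lfloor p/3\rfloor$ and $|J|=2r$. Let $Z$ be uniform among the zero–one $r\times2r$ matrices with row sums $d-1$ and column sums at most $d-1$. Let $\theta$ be independent of $Z$ and uniform on $\{0,1\}^r$. Put $\mu^2=\log p/(48n)$ and $A=\mu\operatorname{diag}(\theta)Z$, and define
$$
X_{t,J}=(I_{2r}-A^\top A)^{-1/2}\varepsilon_{t,J},\qquad X_{t,I}=AX_{t-1,J}+\varepsilon_{t,I}.
$$
Then $(\Phi_1)_{IJ}=A$. The vectors $(X_{t,I},X_{t-1,J})$ are i.i.d. with precision matrix
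$$\begin{pmatrix}I_r&-A\\-A^\top&I_{2r}\end{pmatrix}.$$
The row and column sums of $A$ are at most $d\mu\le(48\log p)^{-1/2}$, and only lags zero and one occur in the causal representation and in $\Omega$. The process therefore belongs to $\mathcal P$ for $n\ge n_0$. Revealing these vectors for $1\le t\le n+1$ can only reduce the minimax risk.

Fix $i\in I$, and condition on the other rows of $Z$ and the other entries of $\theta$. At most $r-1$ columns are already full. The support of row $i$ is thus a uniform $(d-1)$-subset of a set of at least $r\ge p/4$ columns.

Let $Q_a$ be the precision matrix when row $i$ of $A$ equals $a^\top$, and put $H=(I_{2r}-A_{-i}^\top A_{-i})^{-1}$. The matrix $H$ is symmetric, with nonnegative entries and row sums at most 2. We have
$$\det Q_a=(1-a^\top Ha)\det Q_0,\qquad Q_a+Q_{a'}-Q_0=Q_{a+a'}.$$
For two possible nonzero rows $a$ and $a'$, put $\alpha=a^\top Ha$, $\alpha'=a'^\top Ha'$ and $\xi=a^\top Ha'$. All three lie in $[0,2d\mu^2]\subset[0,1/8]$. By Gaussian integration, the likelihood ratios relative to $Q_0$ satisfy
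$$
\mathbb E_0L_aL_{a'}=\Bigl\{\frac{(1-\alpha)(1-\alpha')}{1-\alpha-\alpha'-2\xi}\Bigr\}^{(n+1)/2}\le\exp(8nd^2\mu^4+4n\xi).
$$

The vector $h=Ha$ satisfies $0\le h_j\le2\mu$ and $\sum_jh_j\le2d\mu$. By convexity, $e^{4n\mu h_j}\le1+h_je^{8n\mu^2}/(2\mu)$. Exponential moments of a sum sampled without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). Therefore
$$
\mathbb E_{a'}e^{4n\xi}\le\bigl(1+4de^{8n\mu^2}/p\bigr)^d\le\exp(4p^{-1/6}),
$$
where we used $e^{8n\mu^2}=p^{1/6}$ and $d^2\le p^{2/3}$. Also $8nd^2\mu^4\le1/288$. For large $n$, the $\chi^2$ divergence of the mixture under $\theta_i=1$ from the law under $\theta_i=0$ is at most 1. Their total variation distance is then at most $1/2$.

The $i$th row sum of $A$ is $\mu(d-1)\theta_i$, so its Bayes squared error is at least $\mu^2(d-1)^2/16$. Summing over $i$ and using $\|\hat A-A\|_2^2\ge\|(\hat A-A)\mathbf 1\|_2^2/(2r)$ gives a Bayes risk of at least $\mu^2(d-1)^2/32$.

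*The term $n^{-2\beta}$.* Consider processes of the form
$$
X_{t,1}=\varepsilon_{t,1}+\sum_{k\ge1}h_kX_{t-k,2},\qquad\sum_{k\ge1}(k+1)^\beta|h_k|\le\tfrac14 .\tag{S.9}
$$
The spectrum of $\Gamma$ lies in $[(3/4)^2,(5/4)^2]$, and Assumption 3.1 holds with $\mathcal K=3$ and $\vartheta=1/2$. The operator $\Omega$ differs from the identity only through $\Omega_{12}(k)=\Omega_{21}(-k)=-h_k$ and an added term $\sum_lh_lh_{l+|k|}$ in $\Omega_{22}(k)$. Hence (3.1) holds with $M=2$, and the process belongs to $\mathcal P$. Moreover, $(\Phi_k)_{12}=h_k$.

Take $h_n=\pm(n+1)^{-\beta}/4$ and all other $h_k=0$. The variables $X_{t-n,2}$, $1\le t\le n$, are unobserved and symmetric, so both signs give the same law for the sample. The maximal squared error for $\Phi_n$ is therefore at least $(n+1)^{-2\beta}/16$. Together with the previous part, this proves the first assertion.

*The prediction bound.* In (S.9), take $h_k=a\theta_k$ for $1\le k\le m$ and $h_k=0$ otherwise. Here $a=(2\sqrt n)^{-1}$, $\theta$ is uniform on $\{-1,1\}^m$, and $m$ is the largest integer with $am(m+1)^\beta\le1/4$. Thus $m\asymp n^{1/(2\beta+2)}$.

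Reveal the presample values of the second series. Changing one sign then gives Kullback–Leibler divergence $2na^2=1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. Since $\Gamma\succeq I/2$, we have $\mathcal E\ge\frac12\sum_{k\le m}\{(\hat\Phi_k)_{12}-h_k\}^2$. Applying the two-point bound to each coordinate gives a Bayes risk of at least $ma^2/8$, which is of order $n^{-(2\beta+1)/(2\beta+2)}$. ∎

### S6 Proofs of the Corollaries

In Corollary 3.1, the three matrix bounds follow from (2.3) and (3.3). For $S\in\{S_0,S_1\}$, time $h$ lies outside the conditioning set. Both $R^S(h,h)_{II}$ and $\hat R^S(h,h)_{II}$ therefore have eigenvalues at least $(2\Lambda)^{-1}$. By Weyl's inequality, their log determinants differ by at most $2\Lambda|I|\mathcal L$.

For Corollary 3.2, $p\ge n$ gives $\log(np)\le2\log p$. If $\beta<1/2$, the additional conditions give $dn^{-2\beta}\le n^{-\beta}$ and $\lambda_n^2\le2n^{-2(\beta+1)/3}$, so $\Delta_n\le Cn^{-\beta}$. The result now follows from Theorems 3.1 and 3.2. ∎
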